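# Higher-Order Envelope Theorems without the Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of a $C^k$ objective over an open subset of $\mathbb R^n$ when the optimal solution is unique and continuous in the parameter, with no assumption on the Hessian. We determine exactly how many derivatives the value function must have on a dense open set of parameters: $k$ if $n=1$, and the largest odd integer not exceeding $\max\{1,k-n+2\}$ if $n\ge2$. This follows from an envelope theorem of every order, whose smoothness requirement is optimal. In particular, the classical formula for the Hessian of the value function, written with a pseudoinverse, holds almost everywhere for $C^{n+1}$ objectives, while for $n\ge2$ it can fail everywhere for $C^n$ objectives. For $C^{n+1}$ objectives we also obtain necessary and sufficient conditions for the value function to be $C^2$, and to be concave. *Journal of Economic Literature* Classification Number: C61.

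Keywords: value function; envelope theorem; comparative statics; singular Hessian; Morse–Sard theorem.

## 1 Introduction

Many economic quantities are second or higher derivatives of an optimal value. The slope of marginal cost, substitution effects, and risk aversion and prudence over wealth are examples. They are usually computed by differentiating the first-order condition, a step justified by assuming a nonsingular Hessian. The first-order envelope theorem needs no such assumption. This paper asks whether the higher-order ones do.

Let $X\subset\mathbb R^n$ and $A\subset\mathbb R^m$ be nonempty open sets. For $f\colon X\times A\to\mathbb R$, write

$$v(\alpha)=\sup_{x\in X}f(x,\alpha),\qquad X^*(\alpha)=\{x\in X\mid f(x,\alpha)=v(\alpha)\}.$$

Suppose that $X^*$ has a continuous selection $x^*$, as it does when the solution is unique and continuous.

1. *If $f$ is $C^1$*, then $v$ is $C^1$ and $\nabla v(\alpha)=f_\alpha(x^*(\alpha),\alpha)$. Oyama and Takenawa (2018) give a proof, and show that differentiability of $f$ alone would not be enough.

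2. *If $f$ is $C^k$, $k\ge2$, and $f_{xx}$ is nonsingular at the optimum*, then $v$ is $C^k$ by the implicit function theorem, and
$$D^2v=f_{\alpha\alpha}-f_{\alpha x}f_{xx}^{+}f_{x\alpha}.\tag{1}$$
Here $f_{xx}^+$ is the Moore–Penrose pseudoinverse, which in this case is the inverse.

3. *If $f_{xx}$ may be singular*, how many derivatives does $v$ inherit, and are the usual formulas correct? One cannot work through the smoothness of $x^*$. Any continuous map is the unique solution of a $C^\infty$ problem, since its graph is the zero set of a nonpositive $C^\infty$ function.

We answer both questions in the third item. The value function is $C^r$ on a dense open set, where $r=k$ if $n=1$, and otherwise $r$ is the largest odd integer not exceeding $\max\{1,k-n+2\}$. This number is exact (Theorem 2.1). Thus choice variables cost derivatives, and parity matters. With two choice variables, objectives of class $C^2$, $C^3$, $C^4$, $C^5$ guarantee $1$, $3$, $3$, $5$ derivatives, respectively.

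Behind this is an envelope theorem of every order (Theorem 2.2), in almost-everywhere, pointwise, and integral forms. It says when formal differentiation of the first-order condition gives the true derivatives of $v$, even though $x^*$ may be nowhere differentiable. At order two, (1) holds almost everywhere if $f$ is $C^{n+1}$. For $n\ge2$, there is a $C^n$ problem with a unique continuous solution in which $v''=1$ everywhere and the right-hand side of (1) is $0$ everywhere.

The standard second-order sensitivity theory (Fiacco (1983), Bonnans and Shapiro (2000)) relies on second-order sufficient or growth conditions. Kawasaki (1988) describes second-order directional derivatives of a maximum without such conditions, by a term defined through limits along sequences of choices. Kiselman (1986) shows that $v$ need not be $C^2$ everywhere even when $f$ is $C^\infty$ and concave. Katzner (1968) and Rader (1973) prove differentiability of demand on large sets of prices and incomes, where the parameter is rich enough to make degeneracy exceptional. In our setting every parameter value may be degenerate. Yomdin (1983) and Yomdin and Comte (2004) study, without uniqueness, how the smoothness and dimension of a family restrict its maximum. Bolte, Pauwels, and Traoré (2026) obtain a first-order formula without second-order conditions for semialgebraic and, more generally, definable data.

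Our tools come from the theory of critical values. Lemma A.4 is a version with a parameter of a lemma of Morse (1939); compare Moreira (2001). That variables entering polynomially need not count toward the smoothness required in Sard's theorem is an idea found in Yomdin's approach and, for affine variables, in Barbet et al. (2016). We apply it to the unknown derivatives of the solution. Example 2.1 adapts the construction of Whitney (1935).

Section 2 states the main results. Section 3 gives necessary and sufficient conditions at order two. Section 4 treats parameterized constraints, and Section 5 the indirect utility of wealth. The longer proofs are in the Appendix.

## 2 Higher-Order (Non-)Differentiability of the Value Function

We assume throughout that $X^*(\alpha)\ne\emptyset$ for all $\alpha\in A$. For integers $k,n\ge1$, define

$$r(k,n)=\begin{cases}k&\text{if }n=1,\\ \text{the largest odd integer}\le\max\{1,k-n+2\}&\text{if }n\ge2.\end{cases}$$

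**Theorem 2.1.** *Assume that*

(a) *$X^*$ has a continuous selection, and*

(b) *$f$ is $C^k$.*

*Then $v$ is $C^{r(k,n)}$ on a dense open subset of $A$.*

*Conversely, for all $k$ and $n$ there is a $C^k$ function on $\mathbb R^n\times(0,1)$, with a unique and continuous optimal solution, whose value function is not $r(k,n)+1$ times differentiable on any open interval.*

To describe the derivatives, let $A$ be an open interval. For $m>1$, what follows applies along every line.

A *formal solution of order $j$* at $(x,\alpha)$ is a polynomial map $\xi\colon\mathbb R\to\mathbb R^n$ such that

$$\xi(0)=x,\qquad f_x(\xi(t),\alpha+t)=o(t^{j-1})\quad\text{as }t\to0.$$

That is, $\xi$ solves the first-order condition and the equations obtained by differentiating it up to $j-1$ times. Its *coefficients* are

$$c_i=\frac{d^i}{dt^i}f(\xi(t),\alpha+t)\Big|_{t=0}.$$

They are computed from $\xi$ and the derivatives of $f$ at the single point $(x,\alpha)$. If $x\in X^*(\alpha)$, then $c_0=v(\alpha)$ and $c_1=f_\alpha(x,\alpha)$. If also $j\ge2$, then $c_2$ is the right-hand side of (1).

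**Theorem 2.2.** *Let $A$ be an open interval, let $j\ge2$, and let $\bar j$ be the largest even integer not exceeding $j$. Assume that $f$ is $C^k$ with*
$$k=\max\{j,\ n+\bar j-1\}.$$

(i) *For almost every $\alpha$, there is a formal solution of order $\bar j$ at $(x,\alpha)$ for every $x\in X^*(\alpha)$.*

(ii) *For almost every $\alpha$ at which $v$ is $j$ times differentiable, every such formal solution satisfies $c_i=v^{(i)}(\alpha)$ for all $i\le j$.*

(iii) *Let $x^*$ be a continuous selection of $X^*$. Suppose that a formal solution of order $\bar j$ at $(x^*(\alpha),\alpha)$ is given for every $\alpha$, and that the coefficients $c_i(\alpha)$, $2\le i<j$, are continuous. Then $v$ is $C^{j-1}$ and $v^{(i)}=c_i$ for $i<j$. Moreover, $v^{(j)}(\bar\alpha)$ exists and equals $c_j(\bar\alpha)$ at every continuity point $\bar\alpha$ of $c_j$, and*
$$v^{(j-1)}(b)-v^{(j-1)}(a)=\int_a^bc_j(\alpha)\,d\alpha$$
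*whenever $c_j$ is integrable on $[a,b]\subset A$.*

Theorem 2.2 and the first part of Theorem 2.1 are proved in Appendices A.4 and A.5. Their sharpness rests on the next proposition. We write $C^{k,\theta}$ for the $C^k$ functions whose $k$th derivatives are locally Hölder with exponent $\theta$.

**Proposition 2.3.** *Let $n\ge2$, let $j\ge2$ be even, and let $0<\theta<1$. Let $V$ be any $C^{j-1}$ function on $[0,1]$ with $V^{(j-1)}$ nondecreasing. There exists a $C^{n+j-2,\theta}$ function $f$ on $\mathbb R^n\times\mathbb R$, with bounded first derivatives, such that on $[0,1]$:*

(a) *$X^*(\alpha)=\{x^*(\alpha)\}$ with $x^*$ continuous, and $v=V$;*

(b) *the Taylor polynomial of order $n+j-2$ of $f$ at $(x^*(\alpha),\alpha)$ does not depend on $x$, and equals the Taylor polynomial $P_\alpha$ of order $j-1$ of $V$ at $\alpha$.*

The following construction proves it.

**Example 2.1.** Put $p=n-1+\theta$, $s=p+j-1$, and $H=V^{(j-1)}$. Since $1<p<n$, every compact interval admits a map $\gamma$ into $\mathbb R^n$ with

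$$C^{-1}|t-t'|\le|\gamma(t)-\gamma(t')|^p\le C|t-t'|.$$

This is a generalized von Koch curve; see Assouad (1983), or Romney and Vellis (2017). Take such a $\gamma$ on an interval containing the range of $H$. Set $x^*=\gamma\circ H$, and let $\Gamma=\{(x^*(\alpha),\alpha)\mid0\le\alpha\le1\}$.

Let $\varrho$ be the distance between the points of $\Gamma$ over $\alpha$ and $\beta$. Since $H$ is monotone, for $i\le j-1$ we have

$$|P_\beta^{(i)}(\beta)-P_\alpha^{(i)}(\beta)|\le|H(\beta)-H(\alpha)|\,|\beta-\alpha|^{j-1-i}\le C\varrho^{s-i}.$$

All other derivatives of the $P_\alpha$, viewed as functions on $\mathbb R^{n+1}$, vanish. These are the hypotheses of Whitney's extension theorem (Stein (1970, Chapter VI, Theorem 4)). It gives a function $G$ with Taylor polynomials $P_\alpha$ along $\Gamma$, whose derivatives up to order $n+j-2$ are bounded and whose top derivatives are uniformly $\theta$-Hölder.

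Since $j$ is even and $H$ is nondecreasing,

$$V(\beta)-P_\alpha(\beta)=\int_\alpha^\beta\frac{(\beta-u)^{j-2}}{(j-2)!}\big(H(u)-H(\alpha)\big)\,du\ge0.$$

Expanding $G$ at a nearest point of $\Gamma$, and using its boundedness, we obtain

$$G(x,\beta)\le V(\beta)+C\min\{\operatorname{dist}((x,\beta),\Gamma)^s,1\}\qquad(0\le\beta\le1).$$

Let $\delta$ be the regularized distance to $\Gamma$ (Stein (1970, Chapter VI, Theorem 2)). It is comparable to the distance and smooth off $\Gamma$, and its $i$th derivatives are $O(\delta^{1-i})$. Hence $\delta^s$ is $C^{n+j-2,\theta}$, and its derivatives up to order $n+j-2$ vanish on $\Gamma$. For large $M$, the function

$$f=G-M\frac{\delta^s}{1+\delta^s}$$

equals $V(\beta)$ on $\Gamma$ and is smaller than $V(\beta)$ elsewhere in $\mathbb R^n\times[0,1]$. It has all the required properties. □

The converse part of Theorem 2.1 follows. For $n=1$, take $f=V(\alpha)-x^2$, where $V$ is $C^k$ and $V^{(k)}$ is nowhere differentiable. For $n\ge2$, the number $j=r(k,n)+1$ is even and $k\le n+j-2$. Apply Proposition 2.3 with

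$$V^{(j-1)}(\alpha)=\sum_i2^{-i}\max\{\alpha-a_i,0\},$$

where $\{a_i\}$ is dense in $(0,1)$.

The value of $k$ in Theorem 2.2 is also optimal. To define $c_j$ one needs $j$ derivatives. If $k>j$, then $n\ge2$, and we apply Proposition 2.3 with $\bar j$ and $V(\alpha)=\alpha^{\bar j}/\bar j!$. The resulting $f$ is $C^{k-1,\theta}$, constant paths are formal solutions, and their coefficients are continuous. Yet $c_{\bar j}=0$ and $v^{(\bar j)}=1$ everywhere, so both (ii) and (iii) fail.

**Remark 2.1.** Without Assumption (a), no degree of smoothness yields the conclusion of Theorem 2.1. Let $\kappa$ be the Cantor function, extended by constants to $\mathbb R$. Let $\rho\ge0$ be a $C^\infty$ function vanishing exactly on the Cantor set. All derivatives of $\rho$ vanish there, so

$$f(x,\alpha)=\int_0^x(\alpha-\kappa(u))\rho(u)\,du$$

is $C^\infty$. For $0<\alpha<1$ we have $X^*(\alpha)=\kappa^{-1}(\alpha)$. At each dyadic rational this is an interval on which $f_\alpha$ is not constant. Thus $v$ has a dense set of kinks.

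## 3 Relation to the Classical Second-Order Formula

We return to $A\subset\mathbb R^m$ and fix a continuous selection $x^*$. Derivatives of $f$ are evaluated at $(x^*(\alpha),\alpha)$. For $d\in\mathbb R^m$, let

$$S(\alpha;d)=\sup_{\eta\in\mathbb R^n}\big(\eta'f_{xx}\eta+2\eta'f_{x\alpha}d+d'f_{\alpha\alpha}d\big).$$

Since $f_{xx}$ is negative semidefinite, $S(\alpha;d)$ is finite exactly when the equation of comparative statics,

$$f_{xx}\eta+f_{x\alpha}d=0,$$

has a solution. Let $R$ be the set of $\alpha$ at which it has a solution for every $d$. For $\alpha\in R$ we have $S(\alpha;d)=d'S(\alpha)d$, where $S(\alpha)$ denotes the right-hand side of (1).

**Theorem 3.1.** *Assume that*

(a) *$x^*$ is a continuous selection of $X^*$, and*

(b) *$f$ is $C^{n+1}$.*

*Then the following hold.*

(i) *Almost every $\alpha$ belongs to $R$ and satisfies $D^2v(\alpha)=S(\alpha)$.*

(ii) *Along any segment $t\mapsto\alpha+td$ in $A$, the distributional second derivative of $v$ is $S(\alpha+td;d)\,dt$ plus a nonnegative atomless measure carried by the null set on which $S(\alpha+td;d)=\infty$.*

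(iii) *If $R$ contains a neighborhood of $\bar\alpha$ and $S$ is continuous at $\bar\alpha$, then $v$ is twice differentiable at $\bar\alpha$ with $D^2v(\bar\alpha)=S(\bar\alpha)$.*

Part (ii) is a second-order counterpart of the integral formula of Milgrom and Segal (2002, Theorem 2). Part (iii) is a counterpart of Proposition 2.1 of Oyama and Takenawa (2018). The theorem leads to exact criteria.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1:*

(i) *$v$ is $C^2$ if and only if $R=A$ and $S$ agrees almost everywhere with a continuous function. This is the case if $f_{xx}(x^*(\alpha),\alpha)$ has constant rank.*

(ii) *$\nabla v$ is locally Lipschitz if and only if $R=A$ and $S$ is locally bounded.*

(iii) *For convex $A$, $v$ is concave if and only if the Hessian of $f$ in $(x,\alpha)$ is negative semidefinite at $(x^*(\alpha),\alpha)$ for every $\alpha$.*

Both results are proved in Appendix A.6. The rank in (i) may be zero, and it is restricted only along the solution. For $n\ge2$, Proposition 2.3 with $j=2$ shows that all three criteria fail for $C^n$ objectives: the Hessian of $f$ vanishes along the solution, while $v$ is an arbitrary convex $C^1$ function.

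The qualifications in Theorem 3.1 are needed even for $C^\infty$ objectives.

**Example 3.1.** Let $f(x,\alpha)=-(x^3-\alpha)^2$ on $\mathbb R^2$. Then $x^*(\alpha)=\alpha^{1/3}$, $v=0$, and $R=\mathbb R$. We have $S(\alpha)=0$ for $\alpha\neq0$, but $S(0)=-2$. Thus (1) may fail at a discontinuity of $S$, even if $v$ is smooth. □

**Example 3.2.** Let $K\subset\mathbb R$ be compact, nowhere dense, and of positive measure. Choose $\phi\in C^\infty$ with $\phi''\ge0$ vanishing exactly on $K$ and equal to $1$ outside a bounded set. For $f=\alpha x-\phi(x)$, we have $v'=x^*=(\phi')^{-1}$. This function maps the null set $\phi'(K)=\mathbb R\setminus R$ onto $K$. Hence the singular measure in Theorem 3.1(ii) is not zero. □

## 4 Parameterized Constraints

Now let $v$ and $X^*$ refer to the maximization of $f$ subject to finitely many constraints $g_i(x,\alpha)\ge0$ or $g_i(x,\alpha)=0$. For an integer $e\ge0$, put $\nu=\max\{n-e,1\}$.

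**Proposition 4.1.** *Assume that*

(a) *$X^*$ has a continuous selection $x^*$, and $f$ and $g$ are $C^k$, and*

(b) *at every $(x^*(\alpha),\alpha)$, at least $e$ constraints bind, and the $x$-gradients of the binding constraints are linearly independent.*

*Then $v$ is $C^{r(k,\nu)}$ on a dense open subset of $A$.*

*Proof.* A slack constraint stays slack nearby, so the set of binding constraints is locally constant on a dense open set. Near a point of that set, the implicit function theorem parameterizes the solutions of the binding constraints as $x=\Phi(y,\alpha)$. Here $\Phi$ is $C^k$, $y$ has at most $n-e$ coordinates, and the points $\Phi(y,\alpha)$ are feasible. If $y$ has no coordinates, $v$ is $C^k$ there. Otherwise apply Theorem 2.1 to $f(\Phi(y,\alpha),\alpha)$, noting that $r(k,\cdot)$ is nonincreasing. ∎

The formulas themselves need no constraint qualification. Let $A$ be an open interval and $Z\subset A$. For each $\alpha\in Z$, suppose that we are given $x(\alpha)\in X^*(\alpha)$ and a set $I(\alpha)$ of constraints binding there. Write $L=f+\sum_{i\in I(\alpha)}\lambda_ig_i$. Suppose that we are also given a polynomial path $(\xi(t),\lambda(t))$ with $\xi(0)=x(\alpha)$ and

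$$(L_x,L_\lambda)(\xi(t),\lambda(t),\alpha+t)=o(t^{j-1}).\tag{2}$$

Let $c_i(\alpha)$ be the $i$th derivative of $L(\xi(t),\lambda(t),\alpha+t)$ at $t=0$.

**Proposition 4.2.** *Let $j\ge2$, and assume that*

(a) *for every $\alpha\in Z$, the $x$-gradients at $(x(\alpha),\alpha)$ of the constraints in $I(\alpha)$ have rank at least $e$ (where $e=0$ is allowed), and*

(b) *$f$ and $g$ are $C^{\nu+j-1}$.*

*Then $c_i(\alpha)=v^{(i)}(\alpha)$ for all $i\le j$ at almost every $\alpha\in Z$ at which $v$ is $j$ times differentiable. If $Z=A$ and $c_0,\dots,c_{j-1}$ are continuous, the conclusions of Theorem 2.2(iii) hold.*

The proof is in Appendix A.4.

## 5 Application: The Indirect Utility of Wealth

Consider a consumer with utility $u$ on $\mathbb R^\ell_+$, $\ell\ge2$, facing a fixed price vector $\bar p\gg0$. Her attitude toward risk in wealth is determined by the curvature of

$$v(w)=\max\{u(x)\mid x\ge0,\ \bar p\cdot x\le w\}.$$

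**Proposition 5.1.** *Assume that*

(a) *on an open interval $W$, demand has a continuous selection $x^*(w)\gg0$ with $\bar p\cdot x^*(w)=w$, and*

(b) *$u$ is $C^\ell$ on $\mathbb R^\ell_{++}$.*

*Then for almost every $w\in W$,*
$$v''(w)=\max\{\eta'D^2u(x^*(w))\eta\mid\bar p\cdot\eta=1\}.\tag{3}$$
*The function $v$ is concave on $W$ if and only if $D^2u(x^*(w))$ is negative semidefinite for all $w\in W$. If $\ell\ge3$, then $v$ is $C^3$ on a dense open subset of $W$.*

*Proof.* Eliminate $x_\ell$ by the budget equation. This linear change of variables gives, locally, an unconstrained problem with $n=\ell-1$. Apply Theorem 3.1, Corollary 3.2, and Theorem 2.1, where $r(\ell,\ell-1)=3$ for $\ell\ge3$. ∎

With one derivative fewer, (3) can mistake a risk lover for a risk averter.

**Proposition 5.2.** *For every $\ell\ge3$, there exist a $C^{\ell-1}$ utility function with positive partial derivatives, a price vector, and an open interval $W$ on which demand is unique, interior, and continuous, such that throughout $W$ we have $v''=1$ while the right-hand side of (3) equals $-1$.*

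*Proof.* Take $f$ from Proposition 2.3 with $n=\ell-1$, $j=2$, and $V(\alpha)=\alpha^2$. After a translation in $x$, its solution satisfies $x^*(\alpha)\gg0$ on $[0,1]$. Choose $w_0>\max_\alpha\sum_ix_i^*(\alpha)$. Let $\psi$ be smooth with bounded derivative and $\psi(\alpha)=-\alpha^2/2$ on $[0,1]$. With $\bar p=(1,\dots,1)$ and $a(x)=\bar p\cdot x-w_0$, set

$$u(x)=Ma(x)+\psi(a(x))+f(x_1,\dots,x_{\ell-1},a(x)).$$

For large $M$, all partial derivatives are positive. For $w=w_0+\alpha$ with $0<\alpha<1$, the unique demand is $(x^*(\alpha),w-\sum_ix_i^*(\alpha))$, and $v(w)=M\alpha+\alpha^2/2$. The Hessian of $f$ vanishes at the optimum, so $D^2u=-\bar p\,\bar p'$ there. ∎

The objectives in Propositions 2.3 and 5.2 are not required to be concave or quasi-concave in $x$. We do not know how far such a restriction lowers the thresholds.

## Appendix

In Sections A.1–A.4 the parameter $\alpha$ is a scalar. A set is *null* if it has Lebesgue outer measure zero. Sets and selections need not be measurable.

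### A.1 Existence of Formal Solutions

**Lemma A.1.** *Let $q,i\ge0$, and let $F(y,\alpha)$ be a vector-valued $C^k$ map on an open subset of $\mathbb R^q\times\mathbb R$. If $i\ge1$, assume $k\ge\max\{q,1\}+i-1$. Then for almost every $\alpha$ and every $y$ with $F(y,\alpha)=0$, there is a polynomial map $\xi$ with $\xi(0)=y$ and $F(\xi(t),\alpha+t)=o(t^i)$.*

*Proof.* We use induction on $q+i$. For $i=0$, take a constant path. For $i\ge1$, there are three kinds of zeros.

The zeros with $F_y\ne0$ are covered by countably many $C^k$ graphs, each expressing one coordinate of $y$ through the others and $\alpha$. Apply the case $(q-1,i)$ to the restriction of $F$ to each graph. Lift the resulting path to the graph, and replace it by its Taylor polynomial of order $i$. The replacement changes $F$ by $o(t^i)$.

The zeros with $F_y=0$ and $F_\alpha\ne0$ are covered by countably many $C^k$ graphs $\alpha=\psi(y)$, on which they are critical points of $\psi$. Since $k\ge q$, the critical values are null by the theorem of Morse (1939). For $q=0$, these zeros are countable.

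The remaining zeros are zeros of $DF$, which is $C^{k-1}$. The case $(q,i-1)$ gives a polynomial path along which $DF=o(t^{i-1})$. Integrating along it gives $F=o(t^i)$. ∎

### A.2 Sard Derivatives

For a function $H$ and a base point $\alpha$, write $\Delta H=H(\beta)-H(\alpha)$ and $\Delta\alpha=\beta-\alpha$.

Let $H,c\colon Z\to\mathbb R$, where $Z\subset\mathbb R$. We call $c$ a *Sard derivative* of $H$ if $Z$ is a countable union of sets $Z'$ with the following property. There are an integer $q\ge1$ and a map $y\colon Z'\to\mathbb R^q$ such that, for every $\alpha\in Z'$,

$$\Delta H-c(\alpha)\Delta\alpha=o(|\Delta y|^q+|\Delta\alpha|)\tag{4}$$

as $(y(\beta),\beta)\to(y(\alpha),\alpha)$ with $\beta\in Z'$. The exponent in (4) equals the dimension of $y$. The property passes to subsets of $Z$.

**Lemma A.2.** *Let $y\colon Z\to\mathbb R^q$ and $G\colon Z\to\mathbb R$. If $|\Delta G|+|\Delta\alpha|=o(|\Delta y|^q+|\Delta\alpha|)$ at every $\alpha\in Z$, in the sense of (4), then $G(Z)$ is null.*

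*Proof.* Absorbing the last term gives $|\Delta G|+|\Delta\alpha|=o(|\Delta y|^q)$. After a countable subdivision, we may assume that $y$ is bounded and that $|\Delta\alpha|\le|\Delta y|^q$ for all pairs of points of $Z$. Then $\Delta y\to0$ implies $\Delta\alpha\to0$.

Fix $\varepsilon>0$. Let $Z_i$ be the set of $\alpha$ such that $|\Delta G|\le\varepsilon|\Delta y|^q$ whenever $|\Delta y|\le1/i$. These sets increase to $Z$. Cover $y(Z)$ by $Ci^q$ cubes of diameter $1/i$. The points of $Z_i$ mapped into one cube have a $G$-image of diameter at most $\varepsilon i^{-q}$. Hence each $G(Z_i)$, and therefore $G(Z)$, has outer measure at most $C\varepsilon$. ∎

**Lemma A.3.** *Let $c$ be a Sard derivative of $H$ on $Z$.*

(i) *Let $Z_0$ be the set of nonisolated points of $Z$ at which $\Delta H/\Delta\alpha$ has a limit in $[-\infty,\infty]$ different from $c(\alpha)$. Then $Z_0$ and $H(Z_0)$ are null.*

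(ii) *If $Z=[a,b]$ and $H$ is continuous, then*
$$\inf c\le\frac{H(b)-H(a)}{b-a}\le\sup c,$$
*and $H(b)-H(a)=\int_a^bc$ if $c$ is integrable.*

*Proof.* (i) At a point of $Z_0$ we have $|\Delta H|+|\Delta\alpha|=O(|\Delta H-c(\alpha)\Delta\alpha|)$. By (4), Lemma A.2 applies on each $Z_0\cap Z'$, both with $G=H$ and with $G(\alpha)=\alpha$.

(ii) We show that

$$H(b)-H(a)\le\int_a^b\varphi\quad\text{for every integrable lower semicontinuous }\varphi>c.\tag{5}$$

Let $G(\alpha)=H(\alpha)-\int_a^\alpha\varphi$, and suppose that $G(b)>G(a)$. For each level in $(G(a),G(b))$, take the last point at which $G$ has that value. Let $Z_1$ be the set of these points. Then $G$ is strictly increasing on $Z_1$.

Given $\alpha\in Z_1$, there is $\varepsilon>0$ with $\varphi>c(\alpha)+\varepsilon$ near $\alpha$. For nearby $\beta\in Z_1$, the quantities $\Delta G$ and $\int_\alpha^\beta(\varphi-c(\alpha))$ have the same sign. Hence

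$$|\Delta G|+\varepsilon|\Delta\alpha|\le|\Delta H-c(\alpha)\Delta\alpha|.$$

By (4) and Lemma A.2, $G(Z_1)$ is null. But $G(Z_1)=(G(a),G(b))$, a contradiction.

This proves (5), which applies equally to $(-H,-c)$. Constant $\varphi$ give the two inequalities. If $c$ is integrable, the Vitali–Carathéodory theorem provides $\varphi$ with $\int\varphi$ arbitrarily close to $\int c$, and the integral formula follows. ∎

### A.3 Each Coefficient Is a Sard Derivative of the Previous One

In the next two lemmas, functions are defined on an open subset of $\mathbb R^q\times\mathbb R$, $q\ge0$. We write $z=(y,\alpha)$, $z'=(y',\beta)$, and $\varrho=|z'-z|$. Estimates are for fixed $z$ as $z'\to z$ within the set indicated.

**Lemma A.4.** *Let $k\ge0$, and let $F$ be a vector-valued $C^k$ map vanishing on a set $\Gamma$. Then $\Gamma$ is a countable union of sets $\Gamma'$ with the following property. Each $z\in\Gamma'$ is joined to each nearby $z'\in\Gamma'$ by a $C^1$ curve of length $O(\varrho)$, along which the last coordinate is monotone and, uniformly,*
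$$F=o(\varrho^k)+O(|\Delta\alpha|).$$

*Proof.* We use induction on $k+q$. For $k=0$, take segments. Let $k\ge1$.

On the part of $\Gamma$ where $F_y=0$, which is all of $\Gamma$ if $q=0$, apply the case $(k-1,q)$ to $F_y$. Integrating from $z$ along the resulting curve gives, at each of its points,

$$F=\int F_y\,dy+\int F_\alpha\,d\alpha=O(\varrho)\big(o(\varrho^{k-1})+O(|\Delta\alpha|)\big)+O(|\Delta\alpha|).$$

The bound on the second integral uses the monotonicity of the last coordinate.

The rest of $\Gamma$ is covered by countably many $C^k$ graphs, each expressing one coordinate of $y$ through the others and $\alpha$. Apply the case $(k,q-1)$ to the restriction of $F$ to each graph, and lift the curves. Lifting preserves the last coordinate and multiplies lengths by a locally bounded factor. ∎

**Lemma A.5.** *Let $k\ge1$, let $h$ be a $C^k$ function, and let $F$ be a vector-valued $C^k$ map vanishing on $\Gamma$. Suppose that for each $z\in\Gamma$ there are a vector $\mu(z)$ and a number $c(z)$ such that*
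$$Dh(z)+\mu(z)'DF(z)=(0,c(z)).$$
*Then $\Gamma$ is a countable union of sets on each of which*
$$h(z')-h(z)-c(z)\Delta\alpha=o(\varrho^k+|\Delta\alpha|).$$

*Proof.* We use induction on $q$. The part of $\Gamma$ where $F_y\ne0$ is covered by $C^k$ graphs as above. By the chain rule, the restrictions of $h$ and $F$ to such a graph satisfy the hypothesis with the same $\mu$ and $c$. So the case $q-1$ applies.

On the remaining part, $F_y=0$ and hence $h_y=0$. Apply Lemma A.4, with $k-1$, to $(h_y,F_y)$. Fix $z$ and put $\tilde h=h+\mu(z)'F$, which equals $h$ on $\Gamma$. Along the curve from $z$ to $z'$,

$$h(z')-h(z)=\int\tilde h_y\,dy+\int\tilde h_\alpha\,d\alpha=o(\varrho^k)+O(\varrho|\Delta\alpha|)+(c(z)+o(1))\Delta\alpha.\qquad∎$$

The coefficient $c_{j-1}$ depends on the derivatives of the formal solution as well as on $(x,\alpha)$. The next proof eliminates these extra variables, so that they do not raise the required smoothness.

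**Proposition A.6.** *Let $j\ge1$. Suppose that paths satisfying (2) are given on $Z$, and that Assumptions (a) and (b) of Proposition 4.2 hold. Then $c_j$ is a Sard derivative of $c_{j-1}$ on $Z$. In particular, this holds for formal solutions of order $j$ of an unconstrained problem if $f$ is $C^{n+j-1}$.*

*Proof.* After a finite subdivision of $Z$, we may assume that $I(\alpha)$ is constant.

*Step 1.* Let $\omega$ list the coefficients of polynomials $\eta(t)$ and $\lambda(t)$ of degree at most $j-1$, where $\eta(0)=0$. Define

$$\Psi(x,\alpha,\omega)=\frac{d^{j-1}}{dt^{j-1}}L(x+\eta(t),\lambda(t),\alpha+t)\Big|_{t=0}.$$

By the chain rule, $\Psi=\Pi(J(x,\alpha),\omega)$, where $\Pi$ is a polynomial and $J$ lists the derivatives of $f$ and $g$ of orders $0$ to $j-1$. The map $J$ is $C^\nu$.

For $\alpha\in Z$, obtain $\omega(\alpha)$ by truncating $(\xi(t)-x(\alpha),\lambda(t))$ at degree $j-1$. Truncation does not affect $t$-derivatives of order at most $j-1$. At $(x(\alpha),\alpha,\omega(\alpha))$ we have

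$$\Psi=c_{j-1}(\alpha),\qquad\Psi_x=0,\qquad\Psi_\omega=0,\qquad\Psi_\alpha=c_j(\alpha).\tag{6}$$

Indeed, each component of $\Psi_x$ or $\Psi_\omega$ is the $(j-1)$th derivative at $0$ of a power of $t$ times a component of $L_x$ or $L_\lambda$. It vanishes by (2). Also, (2) gives $\frac d{dt}L=L_\alpha+o(t^{j-1})$ along the path, which yields the last equality.

*Step 2.* Regard $J$ as a free variable. Consider the real algebraic set

$$Q=\{(J,\omega)\mid\Pi_\omega(J,\omega)=0\}$$

and the projection $\pi(J,\omega)=J$. Every semialgebraic set is a finite union of connected analytic semialgebraic submanifolds (Bochnak, Coste, and Roy (1998, Section 2.9)). On each of them, the points where $\pi$ has less than maximal rank form a semialgebraic set of smaller dimension. By induction on dimension, $Q$ is a finite union of smooth submanifolds on which $\pi$ has constant rank.

By the rank theorem, $Q$ is therefore covered by countably many submanifolds $N\subset Q$ with two properties. First, $\Sigma=\pi(N)$ is the zero set of a smooth submersion $E$ on an open set $O$. Second, $\pi\colon N\to\Sigma$ is a submersion with connected fibers.

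Since $\Pi_\omega=0$ on $N$, the polynomial $\Pi$ is constant on these fibers. Hence $\Pi=U\circ\pi$ on $N$ for some smooth function $U$ on $O$. Differentiating along $N$ shows that $\Pi_J(J,\omega)-DU(J)$ vanishes on the tangent space of $\Sigma$. Thus for each $(J,\omega)\in N$ there is a vector $\mu$ with

$$\Pi_J(J,\omega)=DU(J)+\mu'DE(J).\tag{7}$$

*Step 3.* Fix $N$. Let $\Gamma$ consist of the points $(x(\alpha),\alpha)$ for which $(J(x(\alpha),\alpha),\omega(\alpha))\in N$. Put $h=U\circ J$ and $F=E\circ J$, which are $C^\nu$ near $\Gamma$. By (6) and (7), on $\Gamma$ we have

$$F=0,\qquad h=c_{j-1},\qquad Dh+\mu'DF=(\Psi_x,\Psi_\alpha)=(0,c_j).$$

By Lemma A.5, $Z$ is a countable union of sets on which

$$\Delta c_{j-1}-c_j(\alpha)\Delta\alpha=o(|\Delta x|^\nu+|\Delta\alpha|).$$

If $e=0$, this is (4) with $y=x$. Otherwise, use $e$ constraints with independent gradients. After a further countable subdivision, $x$ is a $C^1$ function of $(y,\alpha)$, where $y$ consists of $n-e$ of its coordinates. Then $|\Delta x|=O(|\Delta y|+|\Delta\alpha|)$, and (4) holds with $q=\nu$. If $n=e$, take $y=0\in\mathbb R$. ∎

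### A.4 Proofs of Proposition 4.2 and Theorem 2.2

*Proof of Proposition 4.2.* We have $c_0=v$ on $Z$. By Proposition A.6, $c_i$ is a Sard derivative of $c_{i-1}$ for $1\le i\le j$.

Restrict $Z$ to the points at which $v$ is $j$ times differentiable. Suppose that $c_{i-1}=v^{(i-1)}$ outside a null set. Lemma A.3(i), applied to the remaining points, gives $c_i=v^{(i)}$ outside a larger null set, since isolated points are countable. The first assertion follows by induction.

For the second, apply Lemma A.3(ii) to $H=c_{i-1}$ on subintervals. It shows that $c_{i-1}'=c_i$ at every continuity point of $c_i$, and it gives the integral formula for $i=j$. ∎

*Proof of Theorem 2.2.* Part (i) is Lemma A.1 with $F=f_x$, $q=n$, and $i=\bar j-1$.

Let $j$ be even. Part (iii) is Proposition 4.2 without constraints, since $c_0$ and $c_1$ are continuous when $x^*$ is. For (ii), let $Z$ be the set of points at which $v$ is $j$ times differentiable and some formal solution violates the conclusion. Choose one such solution at each point of $Z$. Proposition 4.2 shows that $Z$ is null.

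Let $j$ be odd, so that the even case applies to $\bar j=j-1$. Optimality gives

$$v(\alpha+t)\ge f(\xi(t),\alpha+t)=\sum_{i=0}^jc_i\frac{t^i}{i!}+o(t^j).\tag{8}$$

For (ii), outside a null set we have $c_i=v^{(i)}(\alpha)$ for $i<j$. Then (8) reads $(v^{(j)}(\alpha)-c_j)t^j\ge o(t^j)$ for both signs of $t$, so $v^{(j)}(\alpha)=c_j$.

For (iii), the even case shows that $v$ is $C^{j-1}$ with $v^{(i)}=c_i$ for $i<j$. Put $H=v^{(j-1)}$. By Taylor's formula, (8) becomes

$$\int_0^t\frac{(t-u)^{j-2}}{(j-2)!}\big(H(\alpha+u)-H(\alpha)-c_j(\alpha)u\big)\,du\ge o(t^j).$$

Taking $t<0$ and $t>0$, and using that $j$ is odd, we obtain at every $\alpha$

$$\liminf_{\beta\uparrow\alpha}\frac{\Delta H}{\Delta\alpha}\le c_j(\alpha)\le\limsup_{\beta\downarrow\alpha}\frac{\Delta H}{\Delta\alpha}.\tag{9}$$

Let $\varphi>c_j$ be integrable and lower semicontinuous on $[a,b]$, and put $G(\alpha)=H(\alpha)-\int_a^\alpha\varphi$. By (9), the lower left derivative of $G$ is negative on $(a,b]$. If $G(b)>G(a)$, that derivative would be nonnegative at the first point where $G$ reaches an intermediate level. So (5) holds for $(H,c_j)$.

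The second inequality in (9) gives (5) for $(-H,-c_j)$ in the same way, using the last point at an intermediate level. The conclusions of Lemma A.3(ii) follow from these two statements as before, and they prove (iii). ∎

### A.5 Proof of Theorem 2.1

The converse part was proved in Section 2. Put $j=r(k,n)$. The case $j=1$ is the first-order envelope theorem recalled in the Introduction. If $j\ge2$, the definition of $r$ gives $k\ge\max\{j,n+\bar j-1\}$, so Theorem 2.2 applies along every line.

Fix a direction $d\in\mathbb R^m$. Let $J(\alpha)$ list the derivatives of $f$ up to order $j$ at $(x^*(\alpha),\alpha)$. This map is continuous. The conditions for a path $x^*(\alpha)+\eta(t)$ of degree less than $\bar j$ to be a formal solution of order $\bar j$ in direction $d$ are polynomial equations in $J(\alpha)$ and the coefficients of $\eta$. Any formal solution of that order can be truncated to such a path.

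We use semialgebraic choice and cell decomposition (van den Dries (1998, Chapters 3 and 6)). They partition the space of values of $J$ into finitely many locally closed sets. On each of these, the equations either have no solution or have a solution depending continuously on $J$.

The preimages of these sets form a finite partition of $A$ into locally closed sets. A locally closed set differs from its interior by a nowhere dense set. Hence the union $A_d$ of their interiors is open and dense.

By Theorem 2.2(i), a preimage on which there is no solution contains no segment in direction $d$, so its interior is empty. Thus on $A_d$ we have formal solutions whose coefficients $c_i(\alpha;d)$, $i\le j$, are continuous in $\alpha$. Theorem 2.2(iii) gives

$$(d\cdot\nabla)^iv=c_i(\cdot\,;d)\quad\text{on }A_d,\qquad i\le j.$$

This holds classically along lines, and therefore in the sense of distributions.

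Choose finitely many directions such that, for each $i\le j$, the operators $(d\cdot\nabla)^i$ span all partial derivatives of order $i$. The intersection of the corresponding sets $A_d$ is open and dense. On it, all distributional derivatives of $v$ up to order $j$ are continuous. So $v$ is $C^j$ there. ∎

### A.6 Proofs for Section 3

*Proof of Theorem 3.1.* The function $v$ is $C^1$. Locally it is the maximum of $f$ over a fixed compact set, so $v+C|\alpha|^2$ is locally convex for a suitable $C$. By Alexandrov's theorem, $v$ is twice differentiable almost everywhere, and so is its restriction to any line.

A formal solution of order two in direction $d$ exists exactly when $S(\alpha;d)<\infty$, and then $c_2=S(\alpha;d)$. By Theorem 2.2(i) and (ii), at almost every point of each line in direction $d$, the number $S(\cdot\,;d)$ is finite and equals the second derivative of $v$ along the line. The function $S(\cdot\,;d)$ is lower semicontinuous, hence Borel. Fubini's theorem, applied to the coordinate vectors and their pairwise sums, gives (i).

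For (ii), put $H(t)=d\cdot\nabla v(\alpha+td)+Ct$, with $C$ so large that this continuous function is nondecreasing on the segment. We have just identified the absolutely continuous part of the measure $dH$. Its singular part is nonnegative, atomless, and carried by $\{H'=\infty\}$.

Let $Z=\{t\mid S(\alpha+td;d)<\infty\}$. By Proposition A.6, $S(\alpha+td;d)+C$ is a Sard derivative of $H$ on $Z$. By Lemma A.3(i), $H(Z\cap\{H'=\infty\})$ is null. The $dH$-measure of a Borel set is the Lebesgue measure of its image under $H$. So the singular part gives no mass to $Z$.

For (iii), let $\tilde v(\alpha)=v(\alpha)-\frac12\alpha'S(\bar\alpha)\alpha$ and fix $\varepsilon>0$. By (ii), on a small ball about $\bar\alpha$ both $\frac\varepsilon2|\alpha|^2+\tilde v$ and $\frac\varepsilon2|\alpha|^2-\tilde v$ are convex. By mollification, $\nabla\tilde v$ is $\varepsilon$-Lipschitz there. Hence $D^2\tilde v(\bar\alpha)=0$. ∎

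*Proof of Corollary 3.2.* We always have $S(\alpha;d)\ge d'f_{\alpha\alpha}d$. Suppose that for small $t$,

$$v(\alpha+td)\le v(\alpha)+t\nabla v(\alpha)\cdot d+\tfrac12Mt^2|d|^2.$$

Expanding the inequality $f(x^*(\alpha)+t\eta,\alpha+td)\le v(\alpha+td)$ then gives $S(\alpha;d)\le M|d|^2$. This proves necessity in (ii). With $M=0$ it proves necessity in (iii), and with Theorem 3.1(i) it proves necessity in (i).

Conversely, each of the stated conditions implies $R=A$. By Theorem 3.1(ii), $d\cdot\nabla v$ is then absolutely continuous on segments in direction $d$, with derivative $d'Sd$. If $S$ is negative semidefinite, $v$ is concave. If $S$ is locally bounded, or agrees almost everywhere with a continuous function, the same is true of the distributional Hessian of $v$. This proves sufficiency.

Finally, if the rank of $f_{xx}$ is constant along the solution, then $f_{xx}^+$ is continuous in $\alpha$. The continuous matrix $(I-f_{xx}f_{xx}^+)f_{x\alpha}$ vanishes exactly on $R$, which has full measure. So $R=A$ and $S$ is continuous. ∎
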